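# The Price of Pre-Aggregation Top-$k$ Sparsification in Byzantine-Resilient Federated Learning: A Tight Error–Round Trade-off for Highly Sparse Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Byzantine defenses such as LASA apply Top-$k$ sparsification to each client update and aggregate only what remains. We ask how accurate any such defense can be. Consider $n$ clients of which at most $f<n/2$ are malicious, smooth losses on $\mathbb R^d$ with gradient heterogeneity $\zeta^2$, exact gradients, and no error feedback. Let $\rho=1+f/(n-2f)$. Suppose that $f\ge1$, that $d/k\ge 2n$, and that the initial gap and the number of rounds $T$ exceed explicit polynomial thresholds. We prove that the minimax expected squared gradient norm, over all server-side algorithms, is

$$\Theta\Big(\frac dk\,\zeta^2\,\min\Big\{\rho^2,\ \rho+\frac{n}{\log T}\Big\}\Big).$$

We also find the leading constant when $f/n$ tends to a limit in $(0,1/2)$, both $n$ and $d/k$ grow, and the initial gap is polynomially large. Averaging normalized sparse updates reaches expected gradient norm $(1+o(1))\rho\zeta\sqrt{d/k}$ in polynomially many rounds. Exponentially many rounds replace $\rho$ by $\sqrt\rho$, but any constant-factor improvement requires $\exp(\Omega(\min\{n,d/k\}))$ rounds. The lower bounds hold even when the benign objective is convex.

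## 1. Introduction

In Federated Learning (FL), a server trains a model from updates computed by clients, some of which may be malicious. When the benign clients hold different data, the server cannot always tell an unusual update from a forged one, and some error is unavoidable. For dense updates this error is of order $\zeta^2f/(n-2f)$. Robust gradient descent reaches it in polynomially many rounds when $f/n$ is bounded away from $1/2$ [3, 4, 5].

Sparsification has been proposed as a further defense [1, 2]. The LASA rule of Xu, Zhang and Hu [1] keeps the $k$ largest entries of each update and then filters the sparse updates layer by layer. Treating norm bounds on the updates as constants, they obtain a robustness coefficient $O(c_k\rho)$, where $\rho=1+f/(n-2f)$ and $c_k\le1$ decreases with stronger sparsification. They contrast this with the coefficient $O(\rho^2)$ of the geometric median.

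How far could a better filter, or any other use of the sparse updates, improve this guarantee? We show that pre-aggregation sparsification has two costs. The first is a factor $d/k$ in the error. The second appears for highly sparse updates: the factor $\rho$ becomes $\rho^2$, and the server can recover the difference only through a very long search. Our contributions are as follows.

- **An exponential lower bound.** For a fixed malicious fraction, large $n$ and $d/k$, and a polynomially large initial gap, beating the squared error $\rho^2(d/k)\zeta^2$ by a constant factor takes $\exp(\Omega(\min\{n,d/k\}))$ rounds (Theorem 1). This holds for randomized servers with unlimited memory and computation, against attackers who repeat one fixed vector each.
- **Matching algorithms.** Averaging normalized sparse updates attains the corresponding expected gradient norm, for every $k$ and every $f<n/2$. With exponentially many restarts, the squared error falls to $(1+o(1))\rho(d/k)\zeta^2$ as $d/k\to\infty$. For $f\ge1$, no number of rounds improves its order (Theorems 2 and 3).
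- **The whole trade-off.** For $f\ge1$ and $d/k\ge2n$, and above polynomial thresholds on the initial gap and on $T$, we determine the optimal error as a function of $T$ up to universal constants (Corollary 1).

## 2. Related Works

**Lower bounds for Byzantine learning.** Karimireddy et al. [3] and Allouah et al. [4, 5] prove error floors under heterogeneity using two indistinguishable instances. Shi et al. [6] add polynomial lower bounds on oracle complexity, and Ruan et al. [7] give tight floors for robust SGD in terms of the robustness coefficient. These results concern dense updates. Theorem 2 adapts the two-instance argument to Top-$k$. That argument cannot give Theorem 1, because the error in Theorem 1 can be beaten given enough rounds. To our knowledge, neither the $\rho^2$ barrier nor the trade-off with the number of rounds was known.

**Compression and robustness.** Beznosikov et al. [8] show that distributed gradient descent with Top-$k$ can diverge without any attacker. Huang et al. [9] prove lower bounds on convergence rates for compressed methods without attackers. Ghosh et al. [10] combine biased compression with norm filtering for IID data. For Top-$k$, their condition allows a malicious fraction of $O(k/d)$, whereas Theorem 3 allows any minority. Gupta et al. [11] obtain a floor independent of $d/k$ using a shared random mask. Shared masks and per-client error feedback reveal more than the Top-$k$ part of each gradient, so they lie outside our model.

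**Borrowed tools.** Averaging normalized gradients is the Fed-NGA rule of Zuo et al. [12], who analyze it for dense updates. We analyze its sparse version in the dual of the $k$-support norm [13], and choose restarts with a standard random covering code [14]. Hiding a descent direction by concentration is a familiar oracle technique; see, for example, Singer and Vondrák [15]. We smooth our losses by convolution, as in [16]. The new ingredient is a family of benign losses whose Top-$k$ gradients stay exactly constant while their heterogeneity is nearly as small as possible.

## 3. Sparsified Algorithms

The benign clients form an unknown set $\mathcal B\subseteq[n]$ with $|\mathcal B|\ge n-f$ and $f<n/2$. Their objective is $\mathcal L_{\mathcal B}=\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\mathcal L_i$. The map $\mathrm{Top}_k$ keeps the $k$ entries of largest absolute value and zeroes the rest, with a fixed rule for ties. Throughout,

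$$D=\frac dk,\qquad \rho=1+\frac f{n-2f}=\frac{n-f}{n-2f}.$$

**Definition 1 (Sparsified algorithm).** In each of $T$ rounds the server broadcasts a point $\theta\in\mathbb R^d$. A benign client $i$ returns $\nabla\mathcal L_i(\theta)$, and a malicious client returns any vector. The server uses the reply of client $i$ only through its Top-$k$ part $s_i$, which we call the *report*. It finally outputs a point $\hat\theta$. The server knows all problem parameters and may use client identities, memory, randomness and unlimited computation.

FL with LASA and one full-gradient local step is a sparsified algorithm. So is the result of replacing LASA's filter by any other rule. Our upper bounds use the following method, where $\mu$ and $\Gamma$ are defined in Section 4 and $0/0=0$.

**Algorithm 1 (Normalized sparse descent with restarts).** The input is a family $\mathcal W$ of subsets of $[n]$ and a run length $T_1$. Set $\gamma=\sqrt{2\Gamma/(\mu T_1)}$.

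1. For each $W\in\mathcal W$, start at $\theta=0$ and repeat $T_1$ times:
   - collect the reports, and record $\theta$ and the norms $a_i=\|s_i\|$;
   - set $v=\frac1n\sum_{i\in W}s_i/a_i$ and $\theta\leftarrow\theta-\gamma v$.
2. Output the recorded point at which the median of $a_1,\dots,a_n$ is smallest.

**Exhaustive variant.** Use every $W$ with $|W|\ge n-f$ and the direction $v=\sum_{i\in W}s_i\big/\sqrt{|W|\sum_{i\in W}a_i^2}$. Output the recorded point that minimizes the sum of the $n-f$ smallest values $a_i^2$.

## 4. Resilience Analysis of Sparsified Algorithms

An *instance* is a benign set with losses that satisfy the following assumptions for given $\mu,\zeta,\Gamma>0$.

**Assumption 1 (Smoothness).** For each $i\in\mathcal B$, the gradient $\nabla\mathcal L_i$ is $\mu$-Lipschitz.

**Assumption 2 (Bounded heterogeneity).** For every $\theta$, $\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\|\nabla\mathcal L_i(\theta)-\nabla\mathcal L_{\mathcal B}(\theta)\|^2\le\zeta^2$.

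**Assumption 3 (Initial gap).** $\mathcal L_{\mathcal B}(0)-\inf\mathcal L_{\mathcal B}\le\Gamma$.

The first two are Assumptions 1 and 3 of [1], with $\zeta^2=\bar\zeta$.

**Definition 2 (Optimal resilience).** $R^*(T)$ is the infimum, over sparsified algorithms with $T$ rounds, of the supremum of $\mathbb E\|\nabla\mathcal L_{\mathcal B}(\hat\theta)\|^2$ over instances and attacks. It is the best $R$ for which such an algorithm can be $(f,R)$-Byzantine resilient in the sense of [1, 4].

### 4.1 Lower bounds

**Theorem 1 (Limited rounds).** Let the positive integer $m$ and the real number $\beta$ satisfy

$$m\le n,\qquad m<D,\qquad 0<\beta\le\frac f{2n},\qquad\beta^2m\ge3,\qquad \mu\Gamma\ge Dm^2\zeta^2 .$$

For every sparsified algorithm with $T$ rounds, there are an instance with convex $\mathcal L_{\mathcal B}$ and an attack such that

$$\|\nabla\mathcal L_{\mathcal B}(\hat\theta)\|^2\ \ge\ \frac{(D-m)\,\zeta^2}{(1/\rho+9\beta)^2}$$

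with probability at least $1-\frac1m-(T+1)e^{-\beta^2m/8}$. Each malicious client sends the same vector in every round.

*Proof.* See Appendix A.2.

*Remark.* **(1) The construction.** The clients form $m$ groups, and each group reports a constant vector on its own block of $k$ coordinates. Following a benign group lowers the loss at a rate of about $1-1/\rho$, and following a malicious group raises it at rate $1$. The benign groups are chosen at random, so a fixed query lowers the loss with exponentially small probability. Until that happens, the reports do not change. Meanwhile, the other $d-mk$ coordinates carry a gradient just below the Top-$k$ threshold.

**(2) The exponent.** Fix a positive lower bound on $f/n$, an upper bound on $\rho$, and $\epsilon\in(0,1)$. Take $m=\min\{n,\lfloor\epsilon D/4\rfloor\}$ and a small constant $\beta$. For large $m$, reaching $(1-\epsilon)\rho^2D\zeta^2$ with constant probability then takes $\exp(\Omega(\min\{n,D\}))$ rounds.

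**Theorem 2 (Unlimited rounds).** Let $k<d$, let $n$ be even, let $\mu\Gamma\ge\rho D\zeta^2/2$, and let $\epsilon\in(0,1)$. For every sparsified algorithm, with any number of rounds, there are an instance with convex local losses and an attack such that, with probability at least $1/2$,

$$\|\nabla\mathcal L_{\mathcal B}(\hat\theta)\|^2\ge(1-\epsilon)(\rho D-1)\zeta^2 .$$

If $n$ is odd and $f\ge1$, the conclusion holds with $\rho$ replaced by $\rho'=\frac{n-f}{n-2f+1}\ge\max\{1,\rho/2\}$.

*Proof.* See Appendix A.3.

*Remark.* **(1) Comparison with LASA's bound.** The explicit coefficient in Lemma 1 of [1] contains the terms $4c_k\rho C^2+b_kC^2$, where $C$ bounds the benign updates and $c_k+b_k\ge1$. It is therefore at least $C^2$, and our theorems do not contradict it. They show what removing $C$ would cost: in terms of heterogeneity alone, the error must grow like $d/k$.

**(2) Extensions.** Both lower bounds also hold with $\tau$ local gradient steps of size at most $1/(\mu\tau)$. The local losses in our constructions need not be bounded below, but this can be arranged at the cost of a factor $4$ in $\mu$. Appendix A.6 gives the precise statements.

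### 4.2 Upper bounds

**Theorem 3.** Let $1\le k\le d$, $f<n/2$ and $\delta=\sqrt{2\mu\Gamma/T_1}$. The following hold for every instance and every attack.

**(a)** With $\mathcal W=\{[n]\}$, Algorithm 1 uses $T_1$ rounds. Its iterates and its output satisfy

$$\frac1{T_1}\sum_{t<T_1}\|\nabla\mathcal L_{\mathcal B}(\theta^t)\|\le\sqrt D\,\rho(\zeta+2\delta),\qquad \|\nabla\mathcal L_{\mathcal B}(\hat\theta)\|\le\sqrt D\big(\rho(\zeta+2\delta)+\sqrt{8\rho}\,\zeta\big).$$

**(b)** For each $\beta\in(0,1/2]$ there is a family $\mathcal W$, depending only on $n$ and $\beta$, with $|\mathcal W|\le2^{10}n^2\,2^{4\beta^2n}$ and

$$\|\nabla\mathcal L_{\mathcal B}(\hat\theta)\|\le\sqrt D\Big(\frac{2\zeta+\delta}\beta+\sqrt{8\rho}\,\zeta\Big).$$

**(c)** The exhaustive variant uses at most $2^nT_1$ rounds, and

$$\|\nabla\mathcal L_{\mathcal B}(\hat\theta)\|\le\sqrt\rho\,\big(\sqrt D(\zeta+\delta)+\zeta\big).$$

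*Proof.* See Appendix A.4.

### 4.3 Optimal resilience

**Corollary 1 (Error–round trade-off).** Suppose that $1\le f<n/2$, $D\ge2n$, $\mu\Gamma\ge Dn^2\zeta^2$ and $T\ge(2^{10}n^2\lceil2\mu\Gamma/\zeta^2\rceil)^2$. Then, with universal constants,

$$R^*(T)=\Theta\Big(D\zeta^2\min\Big\{\rho^2,\ \rho+\frac n{\log T}\Big\}\Big).$$

**Corollary 2 (Leading constants).** Consider a sequence of problems with $f/n\to\alpha\in(0,1/2)$. Suppose there are integers $m\to\infty$ with $m\le n$, $m=o(D)$ and $\mu\Gamma\ge Dm^2\zeta^2$.

1. If $T\zeta^2/(\mu\Gamma)\to\infty$ and $\log T=o(m)$, the minimax value of $(\mathbb E\|\nabla\mathcal L_{\mathcal B}(\hat\theta)\|)^2$ is $(1+o(1))\rho^2D\zeta^2$.
2. With no limit on $T$, the best bound on $\|\nabla\mathcal L_{\mathcal B}(\hat\theta)\|^2$ that can be guaranteed with probability above $1/2$ is $(1+o(1))\rho D\zeta^2$. A deterministic algorithm attains it.

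*Proof.* Both corollaries are proved in Appendix A.5.

*Remark.* **(1) An example.** Take $m=n$, $D=n^2$, $\mu\Gamma=n^4\zeta^2$, and the attack ratio $f/n=1/4$ used in [1]. With $n^5$ rounds, or even $2^{\sqrt n}$, the optimal squared expected norm is asymptotically $2.25\,D\zeta^2$. With $2^nn^5$ rounds it is at most $(1.5+o(1))D\zeta^2$.

**(2) Mild sparsification.** Theorem 1 needs large $D$, so it says nothing about the default setting $k/d=0.7$ of [1]. Theorems 2 and 3 do apply there.

## 5. Conclusion

We studied all defenses that see only the Top-$k$ part of each gradient. In the highly sparse regime of Corollary 1, their best squared error lies between the orders $\rho(d/k)\zeta^2$ and $\rho^2(d/k)\zeta^2$, and the ratio $n/\log T$ determines where. In the regime of Corollary 2(1), no filter improves the leading constant of normalized averaging. The trade-off for $n\gg d/k$ remains open: the exponent in our lower bound then scales with $d/k$, and the exponent in our upper bound with $n$.

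## A. Appendix

### A.1 Proof preliminaries

**Useful inequalities.** If independent variables $Z_l$ lie in intervals of lengths $w_l$, then for $t>0$, $\Pr[\sum_l(Z_l-\mathbb EZ_l)\le-t]\le\exp(-2t^2/\sum_lw_l^2)$ (Hoeffding [17]). The binary entropy $h$ satisfies $\binom nR\ge2^{nh(R/n)}/(n+1)$ [18] and $h(x)\ge1-(1-2x)^2$ [19].

**Huber function.** Let $\psi(z)=z^2/2$ for $|z|\le1$ and $\psi(z)=|z|-1/2$ otherwise. It is convex and $1$-smooth, and $|\psi'(z)|=\min\{|z|,1\}$.

**Rescaling.** Replacing each $\mathcal L_i(\theta)$ by $\mathcal L_i(t\theta)/t$ multiplies the smoothness constant by $t$ and divides the initial gap by $t$. Gradients are unchanged, apart from a relabeling of the points. In the lower bounds it therefore suffices to find smoothness and gap bounds, common to all our instances, whose product is at most $\mu\Gamma$.

**A support function.** Fix $r>0$. For $A\subseteq[m]$ and $y\in\mathbb R^m$, define the convex Lipschitz function

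$$\Phi_A(y)=\max\{\langle u,y\rangle:\ u\in[0,1]^m,\ \operatorname{supp}u\subseteq A,\ \|u\|^2\le r\}.$$

Let $P=\{l\in A:y_l>0\}$. If $|P|\le r$, let $u^A(y)$ be the indicator vector of $P$. Otherwise, let $u^A_l(y)=\min\{1,\lambda y_l\}$ on $P$ and $0$ elsewhere, where $\lambda>0$ is the unique value giving $\|u^A(y)\|^2=r$.

**Lemma 1.** Wherever $\Phi_A$ is differentiable, $\nabla\Phi_A(y)=u^A(y)$. For $j\in A$, the vectors $u=u^A(y)$ and $u'=u^{A\setminus\{j\}}(y)$ satisfy $\sum_{l\ne j}(u_l'-u_l)^2\le u_j^2$.

*Proof.* If $|P|\le r$, the indicator of $P$ is clearly a maximizer. Otherwise, each $u_l$ with $l\in A$ maximizes $ty_l-t^2/(2\lambda)$ over $t\in[0,1]$, and the norm constraint is tight, so $u$ is again a maximizer. A maximizer is a subgradient, which proves the first claim.

Next, $u_l'\ge u_l$ for $l\ne j$. This is immediate if $|P\setminus\{j\}|\le r$. Otherwise both vectors have multipliers, and deleting a coordinate cannot decrease the multiplier. Also

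$$\|u'\|^2=\min\{r,|P\setminus\{j\}|\}\le\min\{r,|P|\}=\|u\|^2.$$

Hence $\sum_{l\ne j}(u'_l-u_l)^2\le\sum_{l\ne j}\big((u_l')^2-u_l^2\big)\le u_j^2$. ∎

### A.2 Proof of Theorem 1

**Parameters.** Set

$$\pi=1-\frac fn+\beta,\qquad p=\frac{1-\pi}\pi-\beta,\qquad b=1+\beta,\qquad r=\beta^2m,\qquad V=\frac1\rho+9\beta .$$

The hypotheses give $\beta<1/4$, $\beta m\ge12$ and $1/2<\pi\le1-\beta$. Hence $0\le p<p+\beta<1$. By convexity of $t\mapsto1/t$,

$$\frac1\pi\ge\frac n{n-f}-4\beta=2-\frac1\rho-4\beta .$$

Therefore

$$0<b-p=2+2\beta-1/\pi\le1/\rho+6\beta.\tag{1}$$

**The benign set.** Split the clients into $m$ groups of sizes $n_j\in\{\lfloor n/m\rfloor,\lceil n/m\rceil\}$, so that $n_j\le2n/m$. Put each $j\in[m]$ in a set $S$ independently with probability $\pi$. Let $\mathcal B$ be the union of the groups in $S$, and call $S$ *valid* if $|\mathcal B|\ge n-f$. Since $\sum_jn_j^2\le2n^2/m$, Hoeffding's inequality gives

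$$\Pr[S\text{ is not valid}]\le e^{-\beta^2m}.\tag{2}$$

For valid $S$ and $j\in S$, let $\omega_j=n_j/|\mathcal B|\le4/m$. Define the convex functions

$$\ell_j(x)=bx_j+p\sum_{l\in S\setminus\{j\}}x_l+\sum_{l\notin S}|x_l|+\Phi_{S\setminus\{j\}}(-x),\qquad H=\sum_{j\in S}\omega_j\ell_j$$

on $\mathbb R^m$. The term $\Phi$ prevents the server from lowering $H$ by moving in only a few coordinates.

**Lemma 2.** If $S$ is valid, then for almost every $x$:

1. $\partial_j\ell_j(x)=b$, and $|\partial_l\ell_j(x)|\le1$ for $l\ne j$;
2. $\sum_{j\in S}\omega_j\|\nabla\ell_j(x)-\nabla H(x)\|^2\le V^2$.

*Proof.* The function $\Phi_{S\setminus\{j\}}$ does not depend on coordinate $j$. By Lemma 1, $\partial_l\ell_j=p-u_l^{S\setminus\{j\}}(-x)\in[-1,1]$ for $l\in S\setminus\{j\}$. For $l\notin S$, $\partial_l\ell_j=\operatorname{sgn}x_l$. This proves the first claim.

Let $u=u^S(-x)$. Define $w$ by $w_l=p-u_l$ on $S$ and $w_l=\operatorname{sgn}x_l$ off $S$. The $j$-th entry of $\nabla\ell_j-w$ is $(b-p)+u_j$. By Lemma 1, the squares of its other entries sum to at most $u_j^2$. Thus $\|\nabla\ell_j-w\|\le(b-p)+\sqrt2\,u_j$. The weighted mean minimizes the weighted sum of squared distances, so

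$$\Big(\sum_j\omega_j\|\nabla\ell_j-\nabla H\|^2\Big)^{1/2}\le(b-p)+\Big(2\sum_j\omega_ju_j^2\Big)^{1/2}\le(b-p)+\sqrt{8r/m}.$$

By (1), this is at most $V$. ∎

**Lemma 3.** For each fixed $x\in\mathbb R^m$, $\Pr[S\text{ is valid and }H(x)<0]\le e^{-r/8}$.

*Proof.* Let $y_l=\max\{-x_l,0\}$ and $u=u^{[m]}(-x)$. Neither depends on $S$. The restriction of $u$ to $S\setminus\{j\}$ is feasible for $\Phi_{S\setminus\{j\}}$. Since $p\ge0$, this gives

$$\ell_j(x)\ge\sum_{l\notin S}y_l+\sum_{l\in S}(u_l-p)y_l-(b+u_j-p)y_j .$$

For valid $S$ we have $\omega_j(b+u_j-p)\le12/m\le\beta$. Averaging over $j$ yields

$$H(x)\ge\sum_ly_lX_l,\qquad X_l=\begin{cases}1,&l\notin S,\\ u_l-\frac{1-\pi}\pi,&l\in S.\end{cases}$$

Without conditioning on validity, the $X_l$ are independent, lie in $[-1,1]$, and have mean $\pi u_l\ge u_l/2$. Moreover, $X_l\ge0$ whenever $u_l=1$.

If $y$ has at most $r$ positive entries, then $u_l=1$ on all of them, and $\sum_ly_lX_l\ge0$.

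Otherwise, $u_l=\min\{1,\lambda y_l\}$ and $\|u\|^2=r$. In each coordinate, either $\lambda y_l=u_l$, or $\lambda y_l>u_l=1$ and $X_l\ge0$. So $\lambda\sum_ly_lX_l\ge\sum_lu_lX_l$. The last sum has mean at least $r/2$, and its terms lie in intervals of lengths $2u_l$. It is therefore negative with probability at most $\exp(-2(r/2)^2/(4r))=e^{-r/8}$. ∎

**Truncation and smoothing.** Let $\xi$ be uniform on $[-1,1]^m$, and put

$$F_j(x)=\mathbb E\big[\ell_j(x+\xi)+\max\{-H(x+\xi)-4m,\,0\}\big],\qquad F=\sum_{j\in S}\omega_jF_j .$$

These functions have four properties.

(P1) $F(x)=\mathbb E\max\{H(x+\xi),-4m\}$ is convex and at least $-4m$. Since $H(0)=0$ and $|\partial_lH|\le b<2$, we also have $F(0)\le2m$.

(P2) $F_j(x)-F(x)=\mathbb E(\ell_j-H)(x+\xi)$. By Lemma 2 and Jensen's inequality, $\sum_j\omega_j\|\nabla F_j-\nabla F\|^2\le V^2$ everywhere.

(P3) $F_j$ is $4m$-smooth. Indeed, the integrand has partial derivatives bounded by $2b\le4$. The densities of $x+\xi$ and $x'+\xi$ are at $L^1$ distance at most $\|x-x'\|_1$. Each partial derivative of $F_j$ therefore changes by at most $4\|x-x'\|_1\le4\sqrt m\,\|x-x'\|$.

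(P4) If $H(x)\ge0$ and $\|x'-x\|_\infty\le1$, then $\partial_jF_j(x')=b$ and $|\partial_lF_j(x')|\le1$ for $l\ne j$. Indeed, $H(x'+\xi)\ge-2bm>-4m$, so the truncation is inactive and Lemma 2 applies.

**The losses.** Split $[d]$ into blocks $I_1,\dots,I_m$ of size $k$ and a remainder $I_0$ of size $d-mk$. Let $x_j(\theta)=\sum_{l\in I_j}\theta_l$ and $z(\theta)=\sum_{l\in I_0}\theta_l$. Draw $z_0$ uniformly from $\{2,4,\dots,2m\}$, independently of $S$. Give each client $i$ of a group $j\in S$ the loss

$$\mathcal L_i(\theta)=c\,\big[F_j(x(\theta))+\psi(z(\theta)-z_0)\big],\qquad c=\frac\zeta{V\sqrt k}.$$

By (P2), the heterogeneity is at most $c^2kV^2=\zeta^2$. By (P3), the smoothness constant is at most $c\max\{4mk,d-mk\}\le4cd$. By (P1), $\mathcal L_{\mathcal B}$ is convex and its initial gap is at most $8cm$. The product of the last two bounds is

$$\frac{32Dm\zeta^2}{V^2}\le\frac{32Dm\zeta^2}{81\beta^2}\le Dm^2\zeta^2\le\mu\Gamma .$$

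So every valid $S$ gives an instance after rescaling.

**The run.** Every malicious client of group $j$ always sends $cb\,\mathbf 1_{I_j}$. By (P4), $|\psi'|\le1$ and $b>1$, a benign client of group $j$ reports exactly this vector at any $\theta$ with $H(x(\theta))\ge0$.

Consider the reference run in which all clients always report these vectors. Its queries $\theta^0,\dots,\theta^{T-1}$ and its output $\hat\theta$ depend only on the server's randomness, so they are independent of $(S,z_0)$. At most one value of $z_0$ satisfies $|z(\hat\theta)-z_0|<1$. By (2) and Lemma 3, the following all hold with probability at least $1-e^{-\beta^2m}-Te^{-\beta^2m/8}-1/m$:

- $S$ is valid;
- $H(x(\theta^t))\ge0$ for all $t<T$;
- $|z(\hat\theta)-z_0|\ge1$.

On this event, induction on $t$ shows that the actual run equals the reference run. The coordinates in $I_0$ then give

$$\|\nabla\mathcal L_{\mathcal B}(\hat\theta)\|^2\ge c^2(d-mk)=(D-m)\zeta^2/V^2 .$$

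By averaging, some fixed pair $(S,z_0)$ with valid $S$ attains the stated probability over the server's randomness. ∎

### A.3 Proof of Theorem 2

Let $n$ be even. Split the clients into a set $M$ of size $n-2f$ and sets $P_{+1},P_{-1}$ of size $f$. Let $x$ be the sum of the first $k$ coordinates of $\theta$, and let $z$ be the sum of the others. Put

$$q=\frac1\rho,\qquad Q=\frac1k+\frac{1-q}{d-k},\qquad b=\frac1{\sqrt{1-\epsilon}},\qquad c=\frac{\zeta}{b\sqrt{qQ}} .$$

In instance $\sigma\in\{+1,-1\}$, the benign set is $M\cup P_\sigma$, and

$$\mathcal L_i=\frac ck\big(\pm bx+\psi(z-\sigma)\big)\quad(i\in M),\qquad \mathcal L_i=\Big(\frac ck+\frac c{d-k}\Big)\psi(z-\sigma)\quad(i\in P_\sigma).$$

Half of $M$ receives each sign, and the signs are the same in both instances.

The set $M$ is a fraction $q$ of the benign set, so $\mathcal L_{\mathcal B}=cQ\,\psi(z-\sigma)$. The heterogeneity is at most

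$$\frac{qb^2c^2}k+\frac{q(1-q)c^2}{d-k}\le b^2qc^2Q=\zeta^2 .$$

The smoothness constant is at most $cD$, and the initial gap is $cQ/2$. Their product is at most $\rho D\zeta^2/2$.

Since $b>1$, the reports from $M$ consist of the first $k$ coordinates and do not depend on $\sigma$. In instance $\sigma$, let the clients of $P_{-\sigma}$ send what they would send in instance $-\sigma$. The output then has the same distribution in both instances.

Every $z$ satisfies $|z-\sigma|\ge1$ for at least one $\sigma$. Hence, for some $\sigma$, with probability at least $1/2$,

$$\|\nabla\mathcal L_{\mathcal B}(\hat\theta)\|^2=(d-k)c^2Q^2=\frac{D-q}{b^2q}\,\zeta^2=(1-\epsilon)(\rho D-1)\zeta^2 .$$

For odd $n$ and $f\ge1$, let one malicious client always send zero, and apply the construction with $(n-1,f-1)$. ∎

### A.4 Proof of Theorem 3

Let $N(g)=\|\mathrm{Top}_k(g)\|=\max_{|I|=k}\|g_I\|$. This is a norm, and $N(g)\le\|g\|\le\sqrt D\,N(g)$. At a queried point, write $g=\nabla\mathcal L_{\mathcal B}$, $g_i=\nabla\mathcal L_i$ and $e_i=\|g_i-g\|$. For benign $i$, $a_i=N(g_i)$. Let $f'=n-|\mathcal B|\le f$.

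**Lemma 4.** At every queried point:

1. For $i\in\mathcal B$, $\langle g,s_i/a_i\rangle\ge a_i-e_i$ and $|a_i-N(g)|\le e_i$.
2. For every $i$, $\langle g,s_i/a_i\rangle\ge-N(g)$.
3. $\frac1{|\mathcal B|}\sum_{i\in\mathcal B}a_i\ge N(g)$.
4. The median $\tilde a$ of $a_1,\dots,a_n$ satisfies $|\tilde a-N(g)|\le\sqrt{2\rho}\,\zeta$.

*Proof.* Part 1 follows from $\langle g_i,s_i\rangle=a_i^2$, the Cauchy–Schwarz inequality and the triangle inequality for $N$. Part 2 holds because $s_i/a_i$ is $k$-sparse with Euclidean norm at most $1$. Part 3 is the convexity of $N$.

For part 4, at least $n/2-f'\ge|\mathcal B|/(2\rho)$ benign clients have $a_i\ge\tilde a$, and at least as many have $a_i\le\tilde a$. By part 1, every client in one of these two sets has $e_i\ge|\tilde a-N(g)|$. Now apply Assumption 2. ∎

Every direction used by either algorithm has $\|v\|\le1$. Smoothness gives $\mathcal L_{\mathcal B}(\theta^{t+1})\le\mathcal L_{\mathcal B}(\theta^t)-\gamma\langle g^t,v^t\rangle+\mu\gamma^2/2$. Summing over one run,

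$$\frac1{T_1}\sum_{t<T_1}\langle g^t,v^t\rangle\le\frac\Gamma{\gamma T_1}+\frac{\mu\gamma}2=\delta.\tag{3}$$

By Lemma 4(4), the output of Algorithm 1 satisfies

$$N(\nabla\mathcal L_{\mathcal B}(\hat\theta))\le\min_{\theta\text{ recorded}}N(\nabla\mathcal L_{\mathcal B}(\theta))+\sqrt{8\rho}\,\zeta.\tag{4}$$

**Part (a).** By Lemma 4(1–3) and $\sum_{i\in\mathcal B}e_i\le|\mathcal B|\zeta$,

$$n\langle g,v\rangle\ge|\mathcal B|(N(g)-\zeta)-f'N(g)\ge|\mathcal B|\big(N(g)/\rho-\zeta\big).$$

Since $n/|\mathcal B|\le2$, (3) bounds the average of $N(g^t)$ by $\rho(\zeta+2\delta)$. Both claims follow, the second by (4).

**Part (b).** Let $R=\lfloor(1/2-\beta)n\rfloor$, so that $(n-2R)^2/n\le4\beta^2n+8$. For a fixed $\mathcal B$, a uniformly random set $W$ satisfies $|W\triangle\mathcal B|=R$ with probability

$$\binom nR2^{-n}\ge p_0:=\frac{2^{-4\beta^2n-8}}{n+1}.$$

Among $\lceil n/p_0\rceil\le2^{10}n^22^{4\beta^2n}$ independent random sets, all fail with probability at most $e^{-n}$. By a union bound over the at most $2^n$ choices of $\mathcal B$, some family of this size contains such a $W$ for every $\mathcal B$.

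For this $W$, $|W\cap\mathcal B|-|W\setminus\mathcal B|=|\mathcal B|-R\ge\beta n$. Lemma 4(1–2) gives

$$n\langle g,v\rangle\ge\sum_{i\in W\cap\mathcal B}(N(g)-2e_i)-|W\setminus\mathcal B|\,N(g)\ge n\big(\beta N(g)-2\zeta\big).$$

By (3), some recorded point has $N(g)\le(2\zeta+\delta)/\beta$. Now apply (4).

**Part (c).** Consider the run with $W=\mathcal B$, and let $A=(\frac1{|\mathcal B|}\sum_{i\in\mathcal B}a_i^2)^{1/2}$. Lemma 4(1) and the Cauchy–Schwarz inequality give $\langle g,v\rangle\ge A-\zeta$. By (3), some recorded point has $A\le\zeta+\delta$.

At the output, there is therefore a set $J$ of $n-f$ clients with $\sum_{i\in J}a_i^2\le(n-f)(\zeta+\delta)^2$. Let $I=J\cap\mathcal B$. Since $|I|\ge n-f-f'$,

$$\frac{n-f}{|I|}\le\frac{|\mathcal B|}{|I|}\le1+\frac f{n-f-f'}\le\rho .$$

Each $i\in I$ satisfies $\|g\|\le\|g_i\|+e_i\le\sqrt D\,a_i+e_i$. Averaging over $I$ and applying the Cauchy–Schwarz inequality gives $\|g\|\le\sqrt{\rho D}\,(\zeta+\delta)+\sqrt\rho\,\zeta$. ∎

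### A.5 Proofs of Corollaries 1 and 2

**Corollary 1, upper bound.** Take $T_1=\lceil2\mu\Gamma/\zeta^2\rceil$, so that $\delta\le\zeta$. Theorem 3(a) gives $R^*(T)=O(\rho^2D\zeta^2)$. In Theorem 3(b), take $\beta=\min\{1/2,\sqrt{\log_2T/(8n)}\}$. The algorithm uses at most $2^{10}n^2T_1\sqrt T\le T$ rounds and gives $R^*(T)=O(D\zeta^2(\rho+n/\log T))$.

**Corollary 1, lower bound.** Since $D\ge2$, Theorem 2 gives $R^*(T)=\Omega(\rho D\zeta^2)$. Put $\beta=\sqrt{8\ln(8T)/n}$. If $f<n/3$, then $\rho<2$. If $\beta>1/6$, then $n/\log T=O(1)$. In either case Theorem 2 already suffices.

Otherwise, Theorem 1 applies with $m=n$, and its probability is at least $1-1/3-1/4$. As $D-n\ge D/2$, it gives $R^*(T)=\Omega(D\zeta^2\min\{\rho^2,n/\log T\})$. To combine the two bounds, use $\max\{\rho,\min\{\rho^2,y\}\}=\min\{\rho^2,\max\{\rho,y\}\}$. ∎

**Corollary 2.** Here $\rho$ is bounded, and $n$ and $D$ tend to infinity.

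For the upper bound in part 1, run Theorem 3(a) with $T_1=T$ and output a uniformly random iterate. Then $\delta=o(\zeta)$. For the lower bound, apply Theorem 1 with $\beta=(\ln T/m)^{1/4}\to0$. We have $\beta^2m/\ln T\to\infty$, so the probability tends to $1$ and the bound is $(1-o(1))\rho^2D\zeta^2$.

Part 2 follows from Theorem 3(c) with $\delta=o(\zeta)$ and Theorem 2 with $\epsilon\to0$, because $\rho'/\rho\to1$. ∎

### A.6 Extensions of the lower bounds

**Local steps.** Suppose that benign clients take $\tau$ gradient steps of size $\eta\le1/(\mu\tau)$ and send the sum of the $\tau$ gradients. Theorems 1 and 2 remain true.

For Theorem 1, work before rescaling, with $\mu=4cd$; the product $\eta\mu\tau$ is invariant under rescaling. Start from a point with $H(x(\theta))\ge0$. By induction using (P4), each coordinate of $x$ moves by at most $k\eta\tau cb<1$ in total. So (P4) applies at every local iterate, and the report is $\tau cb\,\mathbf 1_{I_j}$. Malicious clients send this vector too.

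For Theorem 2, the reports from $M$ remain constant, and $P_{-\sigma}$ still simulates the other instance.

**Local losses bounded below.** Theorems 1 and 2 also hold with every local loss bounded below, provided that we allow $4\mu$-smooth, possibly nonconvex local losses and an arbitrarily small loss in probability.

Take the hard instance and let $E_i=\mathcal L_i-\mathcal L_{\mathcal B}$. Choose a bounded $C^2$ function $\phi$ with $\phi(t)=t$ on $[-K,K]$, $0\le\phi'\le1$ and $|\phi''|\le1/K$. Let $\Pi$ apply $\phi$ to each coordinate, and replace $\mathcal L_i$ by $\mathcal L_{\mathcal B}+E_i\circ\Pi$.

The new losses are bounded below. Their mean is unchanged, and their heterogeneity is still at most $\zeta^2$. Since $\|\nabla E_i\|\le\sqrt n\,\zeta$, they are $(3\mu+\sqrt n\,\zeta/K)$-smooth. They agree with the original losses on $[-K,K]^d$. The probability that all queries of the original run lie in the interior of this cube tends to $1$ as $K\to\infty$. ∎
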